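# A note on the Pass Complexity of the Minimum Volume Enclosing Ellipsoid of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many times $n$ ellipsoids in $\mathbb R^d$ must be read in order to find an enclosing ellipsoid with at most $1+\epsilon=e^{\eta}$ times the minimum volume. For $\eta\le d/2$, a randomized active set algorithm needs $O(\sqrt{d/\eta})$ passes and stores $\sqrt n\,(d\log n/\eta)^{O(1)}$ of the inputs. It works for any compact sets with a furthest point oracle. We also prove unconditional lower bounds for $n\ge d^4$. For fixed $\epsilon$, every algorithm needs $\Omega(\sqrt{d/\log n})$ passes or $\Omega(n/d^2)$ bits of memory. When $\ln^2n\le\eta\le d/2$, the two pass bounds agree up to a constant factor. For convex bodies given by oracles, with $n$ at least a suitable power of $d$, the same bounds hold for the number of furthest point computations per body.

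## 1 Introduction

Let $\mathcal S=\{S_1,\dots,S_n\}$ be ellipsoids, or other compact sets, whose union affinely spans $\mathbb R^d$. Write MVEE$(\mathcal S)$ for their minimum volume enclosing ellipsoid. An ellipsoid $E$ is a $(1+\epsilon)$-approximation if
$$E\supseteq S_1\cup\dots\cup S_n,\qquad \operatorname{vol}E\le(1+\epsilon)\operatorname{vol}\mathrm{MVEE}(\mathcal S).$$
We put $\eta=\ln(1+\epsilon)$ throughout.

Jambawalikar and Kumar [10], and independently Yıldırım [20], extended the algorithm of Khachiyan [11] and of Kumar and Yıldırım [12] (the *KY algorithm*) from points to ellipsoids. They observed that it needs just one primitive, which we call **FO** as in [10]: maximize a convex quadratic polynomial over one input set. The algorithm of [10] is meant for $n\gg d$ and moderate $\epsilon$. It scans the input $O(d^2/\epsilon)$ times and calls FO on every ellipsoid in every scan. This note asks how much of that access is necessary.

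Some savings are known. Clarkson's sampling method [7] gives multi-pass algorithms for LP-type problems [3, 6], whose pass count is at best proportional to the combinatorial dimension, here $\Theta(d^2)$. For symmetric point sets, Woodruff and Yasuda [18] implement the iteration of Cohen, Cousins, Lee and Yang [8] in $O(\delta^{-1}\log(n/d))$ passes. Here $\delta$ is the error per dimension, so that $\eta\approx\delta d$. They ask whether fewer passes suffice in small space, or whether many are necessary [18, Question 3.4]. One pass gives much coarser guarantees [14]. High accuracy in a leverage score model is studied in [13].

We show that $O(\delta^{-1/2})$ passes suffice if about $\sqrt n$ sets may be stored. If only $d\,(\log(nd)/\delta)^{O(1)}$ sets may be stored, then $O(\delta^{-1/2}\log n)$ passes suffice. We then show that the exponent $1/2$ is optimal when $n\ge d^4$ and the memory is well below $n/d^2$ bits. For ellipsoids this holds down to a fixed volume ratio, with a loss of $\sqrt{\log n}$ there. For points it holds when $d\ge\delta^{-3/2}\ln n$.

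In our model the sets arrive in a fixed worst-case order, computation is free, and algorithms must succeed with probability $3/4$. As in [10], the algorithm uses exact real arithmetic and an exact, deterministic FO. The lower bound on passes counts bits and places no restriction on what is stored.

Section 2 recalls the formulation and states the algorithm, and Section 3 analyzes it. Section 4 proves the lower bound on passes, and Section 5 the lower bound on FO calls. Section 6 lists what remains open.

## 2 MVEE using Few Passes

### 2.1 Formulation

Put $k=d+1$ and lift each point $x$ of an input set to $q=(x,1)\in\mathbb R^k$. A *design* is a finite sum $V=\sum_ju_jq_jq_j^T$ over lifted input points, with $u_j\ge0$. Its *mass* is $\sum_ju_j$. We call $V$ *$\delta$-optimal* for a family of sets if it is nonsingular, has mass $k$, and satisfies
$$q^TV^{-1}q\le1+\delta$$
for every lifted point $q$ of the family. The following lemma is standard.

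**Lemma 1 (Kha96 [11]).** *Let $V$ be $\delta$-optimal for $\mathcal S$, with support $\mathcal X$, and let $E=\{x:(x,1)^TV^{-1}(x,1)\le1+\delta\}$. Then $E$ contains every input set, and*
$$\operatorname{vol}E\le e^{k\delta/2}\operatorname{vol}\mathrm{MVEE}(\mathcal X)\le e^{k\delta/2}\operatorname{vol}\mathrm{MVEE}(\mathcal S).$$

*Proof.* Let $c$ and $C$ be the mean and covariance of the probability weights $u_j/k$. Block inversion gives $E=\{x:(x-c)^TC^{-1}(x-c)\le d+k\delta\}$. If $\{x:(x-c')^TQ(x-c')\le1\}$ contains $\mathcal X$, then $\operatorname{tr}(QC)\le1$, so $\det Q\le1/\det(dC)$. The volume ratio is therefore at most $(1+k\delta/d)^{d/2}\le e^{k\delta/2}$. □

Thus $\delta=2\eta/k$ gives a $(1+\epsilon)$-approximation and a core set $\mathcal X$. We will often use the AM–GM inequality in the following form, for positive semidefinite $k\times k$ matrices:
$$\operatorname{tr}(AB)\le kc\quad\Longrightarrow\quad\ln\det A+\ln\det B\le k\ln c.\tag{1}$$

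### 2.2 The Algorithm

We run the KY algorithm only on sets held in memory. A crude bound for it is enough.

**Lemma 2 (KY05 [11, 12]).** *Let $0<\zeta\le1$, and let $\mathcal W\subseteq\mathcal S$ have lifted points spanning $\mathbb R^k$. A design supported on $\mathcal W$ and $\zeta$-optimal for $\mathcal W$ can be built from at most $\ell=k+\lceil8\zeta^{-2}k\ln k\rceil$ furthest points. It is determined by the sequence of sets in which these points were found.*

*Proof.* For $j=1,\dots,k$, choose $q_j$ at the largest distance $D_j$ from the span of $q_1,\dots,q_{j-1}$. Start with $V=\sum_jq_jq_j^T$, which has determinant $\prod_jD_j^2$. In the Gram–Schmidt basis, the $j$-th coordinate of every point is at most $D_j$ in absolute value. By Hadamard's inequality, every design of mass $k$ on $\mathcal W$ has determinant at most $k^k\prod_jD_j^2$.

While the furthest point satisfies $q^TV^{-1}q>1+\zeta$, replace $V$ by $k(V+aqq^T)/(k+a)$, where $a=\zeta/4$. This raises $\ln\det V$ by at least $\ln(1+a(1+\zeta))-a\ge\zeta^2/8$, which bounds the number of steps. Each query depends only on the points found before it, which gives the last claim. □

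Call this design KY$(\mathcal W,\zeta)$. In the algorithm below, a set *violates round $t$* if one of its lifted points has $q^TV_t^{-1}q>1+\zeta$.

**Algorithm 1.** Active set algorithm with sampling

**Require:** $\mathcal S$, $0<\delta\le1$, and an integer $r\ge1$.

1. Let $\theta$ be the largest power of $1/4$ with $6\theta\le\delta$. Put
$$T=64r/\sqrt\theta,\quad\zeta=T^{-3},\quad\beta=\lceil(3n)^{1/(r+1)}\rceil,\quad m=\lceil\beta T(\ell\ln(n+1)+\ln4T)\rceil.$$
2. *(One pass.)* Collect in $\mathcal W$ at most $k$ sets whose lifted points span $\mathbb R^k$.
3. For $t=1,\dots,T$:
   - *(One pass.)* Give each set the weight $\beta^\nu$, where $\nu$ is the number of earlier rounds that it violates. Add to $\mathcal W$ a sample of $m$ sets, drawn independently in proportion to weight.
   - $V_t\leftarrow\mathrm{KY}(\mathcal W,\zeta)$.
4. $V\leftarrow$ the average of the $V_t$ with $3T/4<t\le T$.
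5. *(One pass.)* For each set in turn, while its furthest point has $q^TV^{-1}q>1+4\theta$, put $V\leftarrow V+\theta qq^T$. Abort if more than $k$ updates are needed in total.
6. Return $V$, rescaled to mass $k$.

Line 2 calls FO with the squared distance to the current span. Line 3 uses $m$ weighted reservoirs and recomputes the weights from $V_1,\dots,V_{t-1}$.

The reweighting is Clarkson's [7]. Assadi [2] used it to obtain a $(1-\epsilon)$-approximate matching in $O(\epsilon^{-1}\log n)$ passes. What is new here is that the error for MVEE falls like $T^{-2}$ rather than $T^{-1}$.

## 3 Convergence of the Algorithm

The quadratic rate comes from two facts. Each set violates few rounds. Also, since $\mathcal W$ only grows, the squared distances between successive designs add up to little more than the remaining error. The first fact is the usual sampling argument.

**Lemma 3.** *With probability at least $3/4$, every set violates at most $r$ of the $T$ rounds.*

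*Proof.* By Lemma 2, $V_t$ belongs to a collection of at most $(n+1)^\ell$ matrices that depends only on the input. Condition on the earlier rounds. Consider a matrix in the collection whose violators carry more than a fraction $1/(\beta T)$ of the weight. It can equal $V_t$ only if the sample misses all its violators, which has probability at most $e^{-m/(\beta T)}$.

By a union bound, with probability at least $3/4$ every round multiplies the total weight by at most $1+1/T$. The final total is then less than $3n\le\beta^{r+1}$. □

Assume this event for the rest of the section. Let $L^*$ be the supremum of $\ln\det V$ over all designs of mass $k$, and put $g_t=L^*-\ln\det V_t\ge0$. For $j\le i$, the support of $V_j$ is still in $\mathcal W$ in round $i$. Together with (1), this gives
$$\operatorname{tr}(V_jV_i^{-1})\le k(1+\zeta),\qquad g_i\le g_j+k\zeta\qquad(j\le i).\tag{2}$$

As a bounded substitute for inversion we use $f(x)=4/(1+x)-1$. For $x>0$,
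$$2-x\le f(x)\le1/x,\qquad-1<f(x)<3.\tag{3}$$
Recall that inversion reverses the order $\preceq$ and that the square root preserves it [4].

**Lemma 4.** *For positive definite $k\times k$ matrices $A,B$, there is a matrix $Y$ with $0\preceq Y\preceq4I$ and $f(B)-f(A)\preceq Y$ such that*
$$\|Y\|_F^2\le2\big(\operatorname{tr}(AB^{-1})-k-\ln\det(AB^{-1})\big).$$

*Proof.* Write $B=A^{1/2}e^{-X}A^{1/2}$ with $X$ symmetric, and let $X_+$ be the positive part of $X$. The right side equals $2\operatorname{tr}(e^X-I-X)$, which is at least $\|X_+\|_F^2$.

Put $A_\tau=A^{1/2}e^{-\tau X_+}A^{1/2}$ and $Y=f(A_1)-f(A)$. Since $A_1\preceq A$ and $A_1\preceq B$, we have $Y\succeq0$ and $Y\succeq f(B)-f(A)$. By (3), $Y\preceq4I$.

With $G=A^{1/2}e^{-\tau X_+/2}$,
$$\frac{d}{d\tau}f(A_\tau)=4(I+GG^T)^{-1}G\,X_+\,G^T(I+GG^T)^{-1}.$$
The singular values of $(I+GG^T)^{-1}G$ are at most $1/2$. Integrating over $\tau\in[0,1]$ gives $\|Y\|_F\le\|X_+\|_F$. □

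The next lemma is the main step. It shows that a small correction of the averaged design encloses the whole input.

**Lemma 5.** *Let $t\le T$ be a multiple of $4$. Choose coordinates in $\mathbb R^k$ in which the average of the $V_i$ with $3t/4<i\le t$ is $I$.*

*(a) If $t\ge32r$, then $|q|^2\le2$ for every lifted input point $q$.*

*(b) If $t\ge64r$, there is a matrix $Z$ with $0\preceq Z\preceq I/2$ such that $q^T(I-Z)q\le1+\zeta$ for every lifted input point $q$, and*
$$\|Z\|_F\le\frac{20r}{t}\sqrt{g_{t/2}+k/t^2}.$$

*Proof.* A change of coordinates does not affect $g_i$, the values $q^TV_i^{-1}q$, or (2). Put $F_i=f(V_i)$. By (3), the average of the $F_i$ over $(3t/4,t]$ is at least $I$.

Fix $q$, and call round $i$ *good* if $q^TV_i^{-1}q\le1+\zeta$. In a good round, $q^TF_iq\le1+\zeta$ by (3). Let $J$ be the set of rounds in $(3t/4,t]$ that are not good. Then $|J|\le r$ and
$$|q|^2\le1+\zeta+\frac4t\sum_{i\in J}\big(q^TF_iq-1-\zeta\big).\tag{4}$$
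For $t\ge32r$, the bound $F_i\preceq3I$ gives $|q|^2\le1+\zeta+\frac38|q|^2$. This proves (a).

For (b), consider all pairs $t/2\le j<i\le t$ with $i-j\le2r$. Let $Y_{ji}$ be the matrix given by Lemma 4 for $A=V_j$ and $B=V_i$. By (2),
$$\|Y_{ji}\|_F^2\le2(k\zeta+g_j-g_i).$$
Put $R=(\sum Y_{ji}^2)^{1/2}$, where the sum runs over all these pairs. This matrix does not depend on $q$.

For a fixed difference $s=i-j$ there are at most $t/2$ pairs, and their terms $g_j-g_i$ telescope to at most $s(g_{t/2}+k\zeta)$. Since $t\zeta\le t^{-2}$,
$$\|R\|_F^2\le2rtk\zeta+2r(2r+1)(g_{t/2}+k\zeta)\le6r^2(g_{t/2}+k/t^2).\tag{5}$$

For each $i\in J$, choose $r$ good rounds $j$ among the $2r$ rounds preceding $i$. Each chosen pair satisfies
$$q^TF_iq-1-\zeta\le q^T(F_i-F_j)q\le q^TY_{ji}q.$$
Let $Y$ be $1/r$ times the sum of the chosen $Y_{ji}$. Then the sum in (4) is at most $q^TYq$.

There are at most $r^2$ chosen pairs, so $0\preceq Y\preceq4rI$. By Cauchy–Schwarz, $|Yv|^2\le\sum|Y_{ji}v|^2=|Rv|^2$ for every $v$, where the sum is again over all pairs. Thus $Y^2\preceq R^2$, and hence $Y\preceq R$. It follows that
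$$Y\preceq8r\,Y(4rI+Y)^{-1}\preceq8r\,R(4rI+R)^{-1}.$$

Take $Z=(32r/t)\,R(4rI+R)^{-1}$. Then (4) gives $q^T(I-Z)q\le1+\zeta$. Also $Z\preceq I/2$ and $\|Z\|_F\le(8/t)\|R\|_F$. The claim now follows from (5), since $8\sqrt6<20$. □

**Lemma 6.** *For $t=32r,\,64r,\,128r,\dots,T$ we have $g_t\le k(100r/t)^2$.*

*Proof.* Use the coordinates of Lemma 5. Averaging (2) gives $\operatorname{tr}V_t^{-1}\le k(1+\zeta)$, so $\ln\det V_t\ge-k\zeta$. Let $V$ be any design of mass $k$.

For $t=32r$, part (a) gives $\operatorname{tr}V\le2k$. Hence $g_t\le k(\ln2+\zeta)\le k$.

For larger $t$, part (b) gives $\operatorname{tr}((I-Z)V)\le k(1+\zeta)$. By (1),
$$\ln\det V\le k\zeta-\ln\det(I-Z)\le k\zeta+2\operatorname{tr}Z\le k\zeta+2\sqrt k\,\|Z\|_F.$$
The induction hypothesis for $t/2$ gives
$$\|Z\|_F\le4020\,\sqrt k\,r^2/t^2.\tag{6}$$
Therefore $g_t\le k(2+8040r^2)/t^2\le k(100r/t)^2$. □

We can now state the upper bound.

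**Theorem 1.** *Let $0<\delta\le1$ and $r\ge1$. Algorithm 1 makes $O(r/\sqrt\delta)$ passes. It stores at most $n^{1/(r+1)}\,d\,(r\log(2nd)/\delta)^{O(1)}$ sets and $O(r/\sqrt\delta)$ matrices of order $k$. With probability at least $3/4$ it returns a $\delta$-optimal design for $\mathcal S$. In particular, for $0<\eta\le d/2$ it finds a $(1+\epsilon)$-approximation in*
$$O\big(r\sqrt{d/\eta}\big)$$
*passes. If one counter per set may be kept, then $O(n\sqrt{d/\eta})+(d/\delta)^{O(1)}$ calls to FO suffice, where $\delta=2\eta/k$.*

*Proof.* There are $T+2$ passes, and $|\mathcal W|\le k+Tm$. It remains to analyze line 5. Take the coordinates and the matrix $Z$ of Lemma 5 for $t=T$. Then line 5 starts at $V=I$, and (6) gives $\|Z\|_F\le\theta\sqrt k$.

Consider the potential
$$\Psi(V)=\operatorname{tr}((I-Z)V)-\ln\det V,$$
which is minimized at $(I-Z)^{-1}$. Since $0\preceq Z\preceq I/2$,
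$$\Psi(I)-\min\Psi=-\operatorname{tr}Z-\ln\det(I-Z)\le\|Z\|_F^2\le\theta^2k.$$
Since $\zeta\le\theta\le1/4$, each update changes $\Psi$ by at most
$$\theta(1+\zeta)-\ln\big(1+\theta(1+4\theta)\big)\le-\theta^2.$$
So there are at most $k$ updates, and the algorithm does not abort.

The matrix $V$ only increases during this pass. At the end, therefore, every input point satisfies $q^TV^{-1}q\le1+4\theta$. The mass is at most $k(1+\theta)$, so after rescaling the bound is $(1+4\theta)(1+\theta)\le1+\delta$. Lemma 1 gives the volume guarantee.

With counters for the values $\nu$, each pass makes at most $n+k$ calls. The runs of KY make at most $T(\ell+1)|\mathcal W|$ calls. For $r=1$ this is $\sqrt n\log(2n)\,(d/\delta)^{O(1)}$, which is $O(n)+(d/\delta)^{O(1)}$. □

**Remark.** The stored sets determine all the matrices. For inputs with short descriptions, the memory bound is therefore also a bound in bits.

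For a symmetric input we may omit the lifting and take $k=d$. The ellipsoid $E=\{x:x^TV^{-1}x\le1+\delta\}$ then satisfies
$$E/\sqrt{(1+\delta)d}\subseteq\operatorname{conv}\mathcal S\subseteq E,$$
because $\max_q(v^Tq)^2\ge v^TVv/d$ for every $v$. Up to polarity, this is the guarantee of [18]. With $r=\lceil\log_23n\rceil$ it takes $O(\delta^{-1/2}\log n)$ passes.

## 4 A Lower Bound for Ellipsoids

We encode pointer chasing by a chain of thin ellipsoids. Stretching the enclosing ellipsoid to cover one link makes it tighter around the next. Nearly orthogonal vectors allow many false links to coexist. Agarwal and Sharathkumar [1] used such vectors for one-pass lower bounds.

Split $\mathbb R^d=U\oplus U'$ into coordinate subspaces of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. The *base* $\mathcal B$ is a symmetric subset of the union of their unit balls, and it contains all vectors $\pm e_i$.

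Fix integers $h,\rho\ge1$. A *label* is a list of $\rho$ pairs of unit vectors $(a_j,b_j)\in U\times U'$. Each label belongs to one of the layers $0,\dots,h$. One label $\lambda_t$ in each layer is distinguished, and these labels form the *path*. Summing over all pairs of the path, put
$$W=\sum(aa^T+bb^T),\qquad X=\sum ab^T.$$
For a constant $c_0\ge1$, we require three properties.

* **(P1)** Vectors from layers of different parity are orthogonal.
* **(P2)** $I-W/c_0$ is a nonnegative combination of matrices $uu^T$ with $u\in\mathcal B$ and $|u|=1$.
* **(P3)** For every pair $(a,b)$ of every label, $|a^TXb-\chi|\le\frac1{8(h+1)}$. Here $\chi=1$ for labels on the path and $\chi=0$ otherwise.

Define
$$\xi=\frac1{16c_0^2(h+1)},\qquad\kappa=\frac{\xi}{2(h+1)},\qquad\Gamma=\frac{\rho\xi}{8c_0}.$$
Write $[z;s]$ for the two points $\pm z/\sqrt{|z|^2+s}$. They lie in $\{x:x^TMx\le1\}$ exactly when $z^T(M-I)z\le s$. We use three gadgets, in each of which $j$ runs from $1$ to $\rho$.

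* The *source* consists of the points $[a_j-b_j;-\xi]$ for the label $\lambda_0$.
* The *link* from a label $(a_j,b_j)_j$ to a label $(a'_j,b'_j)_j$ of the next layer consists of the points $[(a_j+b_j)\pm(a'_j-b'_j);\kappa]$, with both signs.
* The *sink* at a label of layer $h$ consists of the points $[a_j+b_j;\kappa]$.

An *instance* consists of the base, the source, the $h$ links of the path, and any further links and sinks. No further link may start at a label of the path. The instance is *closed* if it includes the sink at $\lambda_h$, and *open* otherwise. Let $B$ denote the volume of the unit ball.

**Lemma 7.** *Assume (P1)–(P3). The MVEE of an open instance has volume at most $Be^{\Gamma/2}$. The MVEE of a closed instance has volume at least $Be^{\Gamma}$.*

*Proof.* *Case I: the instance is open.* Take $M=I+\xi(X+X^T)$. Its ellipsoid contains the base. For the vectors $z$ of the three gadgets, $z^T(M-I)z$ equals
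$$-2\xi\,a_j^TXb_j,\qquad2\xi\big(a_j^TXb_j-a_j'^TXb'_j\big),\qquad2\xi\,a_j^TXb_j,$$
respectively. The cross terms for a link vanish by (P1).

By (P3), the first quantity is at most $-\xi$. The other two are at most $\kappa$, because no link leaves the path and no sink lies on it. So the ellipsoid contains the instance.

By (P2), $W\preceq c_0I$. The singular values of $X$ therefore satisfy $\sigma_i\le c_0$ and $\sum\sigma_i^2\le c_0(h+1)\rho$. Hence $M\succ0$ and
$$\ln\det M=\sum_i\ln(1-\xi^2\sigma_i^2)\ge-2\xi^2c_0(h+1)\rho=-\Gamma.$$

*Case II: the instance is closed.* By symmetry, the MVEE has the form $\{x:x^TMx\le1\}$. Add the inequalities $z^T(M-I)z\le s$ along the path. Use coefficient $1$ for the source and the sink, and coefficient $1/2$ for each sign in a link.

Each pair $(a,b)$ of the path contributes $(a+b)(a+b)^T+(a-b)(a-b)^T$ to the weighted sum of the matrices $zz^T$. That sum is therefore $2W$, and
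$$2\operatorname{tr}((M-I)W)\le\rho\big(-\xi+(h+1)\kappa\big)=-\rho\xi/2.$$
By (P2), we also have $\operatorname{tr}((M-I)(I-W/c_0))\le0$. Together these give
$$\ln\det M\le\operatorname{tr}(M-I)\le-\frac{\rho\xi}{4c_0}=-2\Gamma.\qquad\square$$

The possible length of the path is governed by the quantities
$$P_{\rm ell}=\min\left\{\sqrt{\frac d\eta},\ \Big(\frac{d^2}{\eta\ln^2n}\Big)^{1/4},\ \Big(\frac d{\ln n}\Big)^{2/3}\right\},\qquad P_{\rm pt}=\min\left\{\sqrt{\frac d\eta},\ \Big(\frac d{\ln n}\Big)^{1/3}\right\}.$$

**Lemma 8.** *There is an absolute constant $c'>0$ with the following property. Let $d\ge2$, $n\ge d^4$ and $\eta>0$. Suppose that either*

*(I) $1\le h\le c'P_{\rm ell}$ and $\mathcal B$ is the union of the two unit balls, or*

*(II) $1\le h\le c'P_{\rm pt}$ and $\mathcal B=\{\pm e_1,\dots,\pm e_d\}$.*

*Then there are an absolute constant $c_0$, an integer $\rho$ with $(h+1)\rho\le d/4$ and $\Gamma\ge4\eta$, and a distribution of labels for each layer, such that the following holds. If at most $n^4$ labels are drawn independently, and the path is designated in advance, then (P1)–(P3) hold with probability at least $0.98$.*

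*Proof.* Taking $c'$ small forces $d$ to be large. Note that $\Gamma\ge4\eta$ means $\rho\ge512c_0^3(h+1)\eta$. Let $K=(h+1)\rho$ be the number of pairs on the path.

*Case I.* Put $d'=\lfloor d/4\rfloor$. In each of $U$ and $U'$, fix two disjoint blocks of $d'$ coordinates, one for each parity. Every vector of a label has independent entries $\pm1/\sqrt{d'}$ on its block. This gives (P1).

A random sign matrix with $d'$ rows and at most $d'$ columns has squared norm at most $c_0d'$, except with probability $2e^{-d'}$. Here $c_0$ is an absolute constant [17, Theorem 4.4.5]. Take $\rho=\lceil512c_0^3(h+1)\eta\rceil$. Then $K=O(h+h^2\eta)$, which is at most $d'$ for small $c'$. So $W\preceq c_0I$, except with probability $8e^{-d'}$. Since $W$ preserves $U$ and $U'$, the spectral theorem gives (P2).

For (P3), put $\tau^2=24\ln n/d'$. For any pair $(a,b)$ of any label,
$$a^TXb-\chi=\sum(a^Ta')(b'^Tb),$$
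where the sum runs over the pairs $(a',b')$ of the path other than $(a,b)$ itself. By Hoeffding's inequality, each $|a^Ta'|$ exceeds $\tau$ with probability at most $2n^{-12}$.

Suppose that none does, and condition on $a$, $b$ and all the $a'$. The sum is then a combination of independent signs whose squared coefficients total at most $K\tau^2/d'$. Its absolute value exceeds $\tau^2\sqrt K$ with probability at most $2n^{-12}$. There are at most $n^5$ pairs in all, so a union bound applies.

Finally, $\tau^2\sqrt K\le1/(8(h+1))$ once $h^3+h^4\eta$ is a small enough multiple of $d^2/\ln^2n$. This follows from $h\le c'P_{\rm ell}$.

*Case II.* Take $c_0=1$. Let $\rho$ be the least power of two that is at least both $512(h+1)\eta$ and $1536(h+1)^2\ln n$. Then $K\le d/4$ for small $c'$. Give each layer its own block of $\rho$ coordinates in $U$, and its own block in $U'$.

The vectors $a_j$ of a label are the coordinate vectors of the first block. The vectors $b_j$ are the columns of $DH/\sqrt\rho$ on the second block, where $H$ is a Hadamard matrix and $D$ is a random diagonal sign matrix. Now (P1) is clear. Also $W$ is a coordinate projection, which gives (P2).

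The number $a_j^TXb_j$ equals $1$ on the path. Elsewhere it is an average of $\rho$ independent signs, so Hoeffding's inequality and a union bound give (P3). □

In *pointer chasing*, Alice and Bob hold maps $f_A,f_B:[N]\to[N]$, with $N$ even. Put $v_0=1$, and let $v_t=f_A(v_{t-1})$ for odd $t$ and $v_t=f_B(v_{t-1})$ for even $t$. The task is to find the parity of $v_h$. We use Yehudayoff's sharpening of a theorem of Nisan and Wigderson [16].

**Lemma 9 (Yeh20 [19]).** *A public-coin protocol for pointer chasing that uses fewer than $h$ messages, and has error at most $1/3$, communicates $\Omega(N/h)-O(h\log N)$ bits.*

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $d\ge2$, $n\ge d^4$ and $\epsilon>0$. Suppose that a $p$-pass algorithm computes a $(1+\epsilon)$-approximate MVEE of $n$ ellipsoids, where $1\le p\le cP_{\rm ell}$. Then it uses*
$$\Omega\big(n/(dp^2)\big)$$
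*bits of memory. This holds even for concentric full-dimensional ellipsoids with entries of $O(\log d)$ bits. The same bound holds for $n$ points if $1\le p\le cP_{\rm pt}$.*

*Proof.* Put $h=16p$ and $N=2\lfloor n/(8d)\rfloor$. Using public coins, the players draw labels $\lambda_{t,v}$ as in Lemma 8, for $0\le t\le h$ and $v\in[N]$.

Alice's part of the stream contains the base, the source at $\lambda_{0,1}$, and the links from $\lambda_{t-1,v}$ to $\lambda_{t,f_A(v)}$ for all $v$ and all odd $t$. Bob's part contains the corresponding links for $f_B$ and even $t$, and the sinks at $\lambda_{h,v}$ for odd $v$.

This is an instance with path $(\lambda_{t,v_t})_t$, and it is closed exactly when $v_h$ is odd. It has at most $4dN\le n$ objects, and we pad it with repetitions.

In Case I we replace each pair $\pm x$ by the segment joining it. All objects are then degenerate ellipsoids centered at the origin. We thicken and round them, moving the convex hull by at most $d^{-5}$ in Hausdorff distance. In Case II we only round.

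The hull contains the ball of radius $d^{-1/2}$ about the origin. The perturbation therefore changes $\ln\operatorname{vol}\mathrm{MVEE}$ by $O(d^{-3.5})$. This is less than $\Gamma/10$, since $\Gamma=\Omega(1/d)$ and $d$ is large.

By Lemma 7 and the inequality $\eta\le\Gamma/4$, a correct output has volume at most $Be^{0.85\Gamma}$ in the open case. In the closed case its volume is at least $Be^{0.9\Gamma}$.

If the algorithm uses $s$ bits, the players can simulate it and announce the answer with $2p<h$ messages of at most $s$ bits each. Their error is at most $0.27$. Lemma 9 gives $2ps\ge\Omega(N/h)-O(h\log N)$. The last term is negligible, because $N/h^2=\Omega(n^{5/12})$. □

**Remark.** Suppose that $n\ge d^C$ for a large constant $C$, that entries have $O(\log d)$ bits, and that the memory is $n^{2/3}$ bits. For fixed $\epsilon$ and large $d$, Theorems 1 and 2 place the optimal number of passes between $\Omega(\sqrt{d/\log n})$ and $O(\sqrt d)$. For $\ln^2n\le\eta\le d/2$, it is $\Theta(\sqrt{d/\eta})$.

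By Lemma 1, Theorem 2 also applies to $\delta$-optimal designs. For points, these take $\Theta(\delta^{-1/2})$ passes in the same setting when $d\ge\delta^{-3/2}\ln n$.

## 5 An Oracle Variant

We now allow unlimited memory and random access, and we count calls to FO. The argument follows the hidden chain lower bounds of convex optimization [5, 15]. Here a common supply of random false links does the hiding.

**Theorem 3.** *Let $d\ge2$, $n\ge d^4$, and let $p$ be an integer with $1\le p\le cP_{\rm ell}$. Suppose that an algorithm accesses $n$ symmetric convex bodies only through FO and computes a $(1+\epsilon)$-approximate MVEE. Then it makes more than $pn$ calls in the worst case.*

*Proof.* Suppose that $pn$ calls suffice. Put $h=16p$ and draw the path as in Case I of Lemma 8. Let $G_1,\dots,G_h$ be its links, and let $G_{h+1}$ be the sink at $\lambda_h$. For each $t\le h+1$, draw $n^3$ independent copies of $G_t$ using fresh labels. Let $K_0$ consist of the base, the source, and all these copies.

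Choose $\pi_1,\dots,\pi_{h+1}\in[n]$ independently and uniformly. In the closed input, the $i$-th body is the convex hull of $K_0$ and those $G_t$ with $\pi_t=i$. The open input is the same, with $G_{h+1}$ omitted. The oracle returns a maximizer from these generating sets. It breaks ties by a fixed rule that prefers $K_0$, then $G_1$, then $G_2$, and so on.

*The copies hide the gadgets.* The gadgets $G_1,\dots,G_{h+1}$ have at most $4\rho(h+1)\le d$ points in all. For each of these random points, $K_0$ contains $n^3$ independent samples from its distribution. The superlevel sets of quadratic polynomials have VC dimension $v=O(d^2)$.

By the net theorem [9], $O(\varphi^{-1}v\log(v/(\varphi\gamma)))$ samples meet every such set of probability at least $\varphi$, except with probability $\gamma$. Take $\varphi=1/(100dpn)$ and $\gamma=1/(100d)$, for which $n^3$ samples are enough. Then, with probability at least $0.99$, the copies have the following property. For every quadratic polynomial, each point of a fresh gadget exceeds the maximum over $K_0$ with probability at most $\varphi$.

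*A restricted oracle.* Keep a counter $s$, initially $0$. On a query to body $i$, first increase $s$ by one if $i=\pi_{s+1}$. Then answer as if only $G_1,\dots,G_s$ had been inserted. Stop if $s$ reaches $h$.

Before a query made with counter $s$, the history is independent of $\lambda_{s+1},\dots,\lambda_h$. So each $G_t$ with $t\ge s+2$ is fresh. The restricted answer agrees with the true answer, for both inputs, unless a point of such a $G_t$ exceeds the maximum over $K_0$. Over $pn$ queries, this has probability at most $pnd\varphi=0.01$.

When the counter first equals $s$, the index $\pi_{s+1}$ is uniform given the history. With conditional probability at least $1/2$, the next increase therefore takes more than $n/2$ queries. To reach $h$ within $pn$ queries, fewer than $h/8$ of the $h$ increases may take that long. By Hoeffding's inequality, this has probability at most $e^{-9h/32}<0.02$.

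Combining these bounds with Lemma 8, with probability at least $0.94$ the properties (P1)–(P3) hold and the algorithm gives the same output on both inputs. By Lemma 7, that output is wrong for at least one of them. The two failure probabilities then sum to at least $0.94$, although each is at most $1/4$. □

Together with Theorem 1, this determines the number of FO calls when $n\ge d^C$. For fixed $\epsilon$ it lies between $\Omega(n\sqrt{d/\log n})$ and $O(n\sqrt d)$. For $\ln^2n\le\eta\le d/2$ it is $\Theta(n\sqrt{d/\eta})$. When $cP_{\rm ell}<1$, these lower bounds say only that $\Omega(n)$ calls are needed, which follows by hiding one large body.

## 6 Future Work

The bounds do not match as $\epsilon\to0$. Up to logarithms, Theorem 2 gives $\min\{\sqrt d\,\epsilon^{-1/4},d^{2/3}\}$ passes, while Theorem 1 gives $\sqrt{d/\epsilon}$. For points and a fixed volume ratio, the gap is between $d^{1/3}$ and $d^{1/2}$. The stronger bound uses the two flat balls in the base, so ellipsoids may really be harder than points.

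Theorem 3 concerns general convex bodies, and we do not know whether it holds when every body is an ellipsoid. The lower bounds do not cover algorithms that only have to return a rounding. Finally, Algorithm 1 has not been implemented, and its constants and sample sizes have not been optimized.
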